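\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\title{\textbf{A short proof of the strong converse for the\\
unconstrained quantum capacity\\ of the pure-loss bosonic channel}}
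\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wilde recently proved a strong converse for unassisted quantum communication
over the pure-loss bosonic channel of transmissivity $0\leq\eta<1$: at a fixed
rate above the unconstrained quantum capacity, the fidelity of a code on $n$
modes is $O(1/n)$. We give a short, self-contained proof of his
finite-blocklength bound, with the same constants, for all encoded states and
decoders. The proof consists of a Cauchy--Schwarz estimate for a swap test, the
resolution of the identity by coherent states, and the power series of the
hyperbolic cosine. It uses no entropy, no operator logarithm, and no
photon-number cutoff. Replacing the last step by Jensen's formula shows that
the fidelity in fact decays exponentially at every fixed rate above the
unconstrained capacity.
\end{abstract}

\tableofcontents

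\section{Introduction}

A channel obeys the strong converse for quantum communication if the fidelity
of every sequence of codes with rate above the quantum capacity tends to zero.
The capacity is then a sharp threshold, which cannot be raised by tolerating a
fixed error. For a bosonic channel without an energy constraint, a proof of
this property has to be uniform over an infinite-dimensional space of inputs.

The pure-loss channel transmits a fraction $\eta$ of the incoming light and
loses the remainder to an environment that starts in the vacuum. Its
unconstrained quantum capacity is $\log_2[\eta/(1-\eta)]$ for $1/2<\eta<1$ and
zero for $\eta\leq1/2$~\cite{HW01,WPG07}. Wilde proved the strong converse at
this threshold, with an explicit fidelity bound at every
blocklength~\cite[Theorem~1]{Wil26}. The purpose of this paper is to prove that
theorem more simply.

\paragraph{Literature review.}
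Morgan and Winter reduced the strong converse for finite-dimensional degradable
channels to the case of symmetric channels~\cite{MW14}. Kondra et al.\ settled
that case by combining a quantitative no-cloning estimate with a low-degree
approximation of the NOR function~\cite{KBK26}. Exponential strong converses
for all finite-dimensional channels were then obtained by Cheng and
Tomamichel~\cite{CT26} and by Beigi and Tomamichel~\cite{BT26}. The latter
authors approximate the projection onto the range of the Stinespring isometry
by a polynomial in its single-use factors. They use this approximation and a
one-shot coding theorem to turn a poor code into a good one, to which the weak
converse applies. The estimates in these papers depend on the dimension, and
their theorems do not cover the pure-loss channel.

Wilde's proof is the only earlier one that we know for this channel. It derives
a quantum Chebyshev inequality from a logarithmic trace inequality, and it
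bounds a relative-entropy variance by $4n$ for $\eta=1/2$. The variance bound
rests on a photon-number gap, a parity argument, a partial-trace inequality,
and a comparison between commutators with a state and with its logarithm.
A factorization of the channel transfers the result to larger $\eta$. These
steps are carried out under a photon-number cutoff, which is removed at the
end.

\paragraph{Contribution and proof idea.}
Our proof needs neither the testing inequality, nor the variance bound, nor the
cutoff. It has three steps.
\begin{enumerate}
\item Let the receiver apply a channel $\cN$ with $\cN(I)=cI$, and compare its
output with the environment by measuring the swap operator. On a vector that
represents successful decoding of an $M$-dimensional system, the expectation is
at most $c/M$ in absolute value.
\item On one mode, take for $\cN$ either the degrading attenuator or heterodyne
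detection followed by preparation of an attenuated coherent state. Both have
$c=\eta/(1-\eta)$. The first gives an observable $T$ that fixes the range of
the beam-splitter isometry. The second gives $\eta\Pi$, where $\Pi$ projects
onto that range. Step~1 therefore controls every tensor product of $T$'s and
$\Pi$'s.
\item The fidelity is at most the expectation of $\Pi^{\otimes n}$. A single
power series bounds this projection in terms of the operators from Step~2.
\end{enumerate}

Several ideas come from earlier work. From~\cite{Wil26} we retain the
observation that the capacity term arises from the action of the degrading
attenuator~\cite{GSE08} on the identity~\cite{ISS11}, and the use of the
exchange symmetry of its dilation, which goes back to~\cite{MW14}. Step~1 is
related to the no-cloning estimate of~\cite{KBK26} and to the transposition
bound of~\cite{HW01}. Step~3 follows the polynomial method
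of~\cite{KBK26,BT26}. In particular, Beigi and Tomamichel already apply a
function of the sum of the single-use projections to the vector that we use in
Step~1. Our power series is the classical scaling limit of the Chebyshev
polynomials, which serve as spectral filters in, for example,~\cite{AKLV13}.
What we add is the realization of both $T$ and $\Pi$ as swap observables. It
makes the method dimension-free for this channel and leads directly to a
fidelity bound. No result of these papers is assumed in the proof.

\paragraph{Paper organization.}
Section~\ref{sec:main} states the results. Sections~\ref{sec:swap},
\ref{sec:loss}, and~\ref{sec:completion} carry out the three steps, and
Section~\ref{sec:conclusion} lists some remaining questions.
Appendix~\ref{app:exp} proves exponential decay and is not needed for the main
theorem.

\section{Channel, codes, and main theorem}\label{sec:main}

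\subsection{Coherent states and the pure-loss channel}

All Hilbert spaces are separable, and we omit identity factors when no
confusion can result. The coherent states of one mode are
$\ket\alpha\coloneqq e^{-|\alpha|^2/2}\sum_{m\geq0}\alpha^m\ket m/\sqrt{m!}$,
for $\alpha\in\mathbb C$. They resolve the identity, and so a change of
variables gives the weakly convergent integral
\begin{equation}
 \int\proj{\sqrt s\,\alpha}\,\frac{d^2\alpha}{\pi}=\frac1s\,I,
 \qquad s>0.
 \label{eq:resolution}
\end{equation}
For $0\leq s\leq1$, the beam-splitter isometry $V_s\colon A\to BE$ and the
pure-loss channel $\cL_s$ are given by
\begin{equation}
 V_s\ket\alpha=\ket{\sqrt s\,\alpha}_B\ket{\sqrt{1-s}\,\alpha}_E,
 \qquad
 \cL_s(\rho)\coloneqq\Tr_E[V_s\rho V_s^\dagger].
 \label{eq:loss}
\end{equation}
We set $q_\eta\coloneqq0$ for $0\leq\eta\leq1/2$ and
$q_\eta\coloneqq\log_2[\eta/(1-\eta)]$ for $1/2<\eta<1$. The achievability of
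this rate~\cite{HW01,WPG07} plays no role below.

\subsection{Codes and the fidelity bound}

An unassisted $(n,M)$ entanglement-generation code is a pair consisting of a
state $\rho_{RA^n}$ and a channel $\cD\colon B^n\to\widehat R$, where $R$ and
$\widehat R$ have dimension $M$. There is no condition on the energy of the
state, on its correlations, or on its marginal $\rho_R$. With
$\ket{\Phi_M}\coloneqq M^{-1/2}\sum_{r=1}^M\ket r_R\ket r_{\widehat R}$, the
fidelity of the code is
\begin{equation}
 F\coloneqq\bra{\Phi_M}
 (\id_R\otimes\cD\circ\cL_\eta^{\otimes n})(\rho_{RA^n})\ket{\Phi_M}.
\end{equation}
Throughout, we write
\begin{equation}
 \delta_n\coloneqq\log_2M-nq_\eta,
 \qquad
 \varepsilon\coloneqq2^{-\delta_n}=2^{nq_\eta}/M.
\end{equation}

\begin{theorem}[Fidelity bound of \cite{Wil26}]\label{thm:main}
Let $0\leq\eta<1$ and $n,M\in\mathbb N$. For every $(n,M)$ code and every
$b>0$,
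\begin{equation}
 F\leq\frac{4n}{4n+b^2(\ln2)^2}+2^{b+nq_\eta-\log_2M}.
 \label{eq:main-free}
\end{equation}
When $\delta_n>0$, this gives
\begin{equation}
 F\leq\frac{16n}{16n+\delta_n^2(\ln2)^2}+2^{-\delta_n/2},
 \label{eq:main-gap}
\end{equation}
and when $\log_2M\geq n(q_\eta+\Delta)$ with $\Delta>0$, it gives
\begin{equation}
 F\leq\frac{16}{16+n\Delta^2(\ln2)^2}+2^{-n\Delta/2}.
 \label{eq:main-rate}
\end{equation}
\end{theorem}

\begin{corollary}[Strong converse]
Let $0\leq\eta<1$. If a sequence of $(n,M_n)$ codes has
$\liminf_{n\to\infty}\frac1n\log_2M_n>q_\eta$, then its fidelities converge to
zero.
\end{corollary}
\begin{proof}
For some $\Delta>0$, Eq.~\eqref{eq:main-rate} applies to all large $n$.
\end{proof}

The two lemmas behind Theorem~\ref{thm:main} also give exponential decay, which
was left open in~\cite{Wil26}.

\begin{proposition}[Exponential decay]\label{prop:exp}
Let $0\leq\eta<1$ and $\Delta>0$. Every $(n,M)$ code with
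$\log_2M\geq n(q_\eta+\Delta)$ satisfies
\begin{equation}
 F\leq\exp\!\left(-\frac{n}{4\pi}\min\{\Delta\ln2,\,2\pi\}^2\right).
\end{equation}
\end{proposition}

\subsection{Why pure inputs and transmissivity at least one half suffice}
\label{sec:reduction}

The fidelity of a mixed encoded state is an average of the fidelities of its
eigenvectors, with the same decoder. It is therefore enough to treat pure
states. For $\eta<1/2$, we have $\cL_\eta=\cL_{2\eta}\circ\cL_{1/2}$, because
both sides send $\proj\alpha$ to $\proj{\sqrt\eta\,\alpha}$ and a channel is
determined by its action on coherent states. Absorbing
$\cL_{2\eta}^{\otimes n}$ into the decoder produces a code for $\cL_{1/2}$ with
the same $n$, $M$, and $F$, and $q_\eta=q_{1/2}=0$.

From now on, we fix $1/2\leq\eta<1$ and a code with a pure encoded state
$\ket\phi_{RA^n}$.

\section{A swap-test bound for successful decoding}\label{sec:swap}

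\subsection{The swap observable of a channel}

Let $\cN\colon B\to E'$ be a channel with Kraus operators $K_\ell$, where $E'$
is a copy of $E$, and let $S$ be the unitary that swaps $E'$ and $E$. Here $B$
and $E$ may each consist of several modes. The \emph{swap observable} of $\cN$
is the self-adjoint contraction on $BE$ defined by
\begin{equation}
 S_{\cN}\coloneqq(\cN^\dagger\otimes\id_E)(S)
 =\sum_\ell(K_\ell^\dagger\otimes I_E)\,S\,(K_\ell\otimes I_E).
 \label{eq:swap-observable}
\end{equation}
This is the Jamio\l kowski operator of $\cN$~\cite{Jam72}. A bounded operator
is determined by its expectations in product states, so $S_{\cN}$ is
characterized by
\begin{equation}
 \Tr[S_{\cN}(\rho\otimes\sigma)]=\Tr[\cN(\rho)\,\sigma]
 \qquad\text{for all states $\rho$ and $\sigma$}.
 \label{eq:characterization}
\end{equation}
We write $\cN(I)=cI$ to mean that $\sum_\ell K_\ell K_\ell^\dagger$ converges
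to $cI$. For an increasing sum of positive operators, weak and strong
convergence are equivalent. Taking products of Kraus operators shows that
$S_{\cN_1\otimes\cN_2}=S_{\cN_1}\otimes S_{\cN_2}$ and that the constants $c$
multiply under tensor products.

\subsection{The decoded vector}

Let $\Pi\coloneqq V_\eta V_\eta^\dagger$ be the projection onto the range of
$V_\eta$ in $BE$.

\begin{lemma}[Swap-test bound]\label{lem:swap}
There is a vector $\ket v$ on $RB^nE^n$, of norm at most one, such that
\begin{equation}
 F\leq\bra v\Pi^{\otimes n}\ket v
 \label{eq:F-projection}
\end{equation}
and such that, for every channel $\cN\colon B^n\to E'^n$ with $\cN(I)=cI$,
\begin{equation}
 \abs{\bra vS_{\cN}\ket v}\leq c/M.
 \label{eq:swap-bound}
\end{equation}
\end{lemma}

\begin{proof}
Put $\ket\psi\coloneqq V_\eta^{\otimes n}\ket\phi$. Dilate the decoder to an
isometry $U=\sum_r\ket r_{\widehat R}\otimes D_r$ from $B^n$ to $\widehat RG$,
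so that $D_r\colon B^n\to G$ and $\sum_rD_r^\dagger D_r=I$. By the definition
of $F$, there is a unit vector $\ket\xi$ on $GE^n$ with
$\bra{\Phi_M}U\ket\psi=\sqrt F\,\ket\xi$. Define
\begin{equation}
 \ket v\coloneqq U^\dagger\bigl(\ket{\Phi_M}\otimes\ket\xi\bigr)
 =\frac1{\sqrt M}\sum_{r=1}^M\ket r_R\otimes D_r^\dagger\ket\xi.
\end{equation}
This vector has norm at most one, and $\langle v|\psi\rangle=\sqrt F$. Since
$\proj\psi\leq I_R\otimes\Pi^{\otimes n}$, we obtain~\eqref{eq:F-projection}.

Next, the operators $C_{r\ell}\coloneqq K_\ell D_r^\dagger$ satisfy
\begin{equation}
 \bra vS_{\cN}\ket v
 =\frac1M\sum_{r,\ell}
 \bra\xi(C_{r\ell}^\dagger\otimes I)\,S\,(C_{r\ell}\otimes I)\ket\xi,
 \qquad
 \sum_{r,\ell}C_{r\ell}C_{r\ell}^\dagger=\sum_\ell K_\ell K_\ell^\dagger=cI.
 \label{eq:C-sum}
\end{equation}
Take a Schmidt decomposition $\ket\xi=\sum_j\sqrt{p_j}\,\ket{g_j}\ket{e_j}$.
Fix $C=C_{r\ell}$, and set $z_{jk}\coloneqq\sqrt{p_j}\,\bra{e_j}C\ket{g_k}$.
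The Cauchy--Schwarz and Bessel inequalities give
\begin{equation}
 \abs{\bra\xi(C^\dagger\otimes I)\,S\,(C\otimes I)\ket\xi}
 =\Bigl|\sum_{j,k}z_{jk}\overline{z_{kj}}\Bigr|
 \leq\sum_{j,k}|z_{jk}|^2
 \leq\sum_jp_j\bra{e_j}CC^\dagger\ket{e_j}.
\end{equation}
Summing over $r$ and $\ell$, and using~\eqref{eq:C-sum} and $\sum_jp_j=1$,
proves~\eqref{eq:swap-bound}.
\end{proof}

\section{Two swap observables for the pure-loss channel}\label{sec:loss}

Set $\tau\coloneqq(1-\eta)/\eta\in(0,1]$, so that $\varepsilon=\tau^{-n}/M$.
We use two single-mode channels from $B$ to $E'$. One is the attenuator
$\cL_\tau$, and the other is the measure-and-prepare channel
\begin{equation}
 \cH(\rho)\coloneqq\int\bra\beta\rho\ket\beta\,
 \proj{\sqrt\tau\,\beta}\,\frac{d^2\beta}{\pi}.
 \label{eq:heterodyne}
\end{equation}
Let $T\coloneqq S_{\cL_\tau}$. Write $\Pi_i$ for $\Pi$ acting on $B_iE_i$, and
put $\Pi_J\coloneqq\prod_{i\in J}\Pi_i$, with $\Pi_\emptyset\coloneqq I$.

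\begin{lemma}[Products of the two observables]\label{lem:products}
The self-adjoint contraction $T$ satisfies $T\Pi=\Pi T=\Pi$. For every
$J\subseteq\{1,\ldots,n\}$, the vector in Lemma~\ref{lem:swap} satisfies
\begin{equation}
 \abs{\bra vT^{\otimes n}\Pi_J\ket v}\leq2^{|J|}\varepsilon.
 \label{eq:products}
\end{equation}
\end{lemma}

\begin{proof}
Using the dilation $V_\tau\colon B\to E'B'$, we have
$T=V_\tau^\dagger SV_\tau$. By~\eqref{eq:loss},
\begin{equation}
 V_\tau V_\eta\ket\alpha
 =\ket{\sqrt{1-\eta}\,\alpha}_{E'}\,
  \ket{\sqrt{2\eta-1}\,\alpha}_{B'}\,
  \ket{\sqrt{1-\eta}\,\alpha}_E,
\end{equation}
and $S$ fixes this vector. Coherent states span a dense subspace, so
$TV_\eta=V_\eta$. Thus $T\Pi=\Pi$, and taking adjoints gives $\Pi T=\Pi$.

For the second channel, the substitution $\beta=\sqrt\eta\,\alpha$ and
Eqs.~\eqref{eq:resolution}--\eqref{eq:loss} give
\begin{equation}
 \Tr[\cH(\rho)\,\sigma]
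 =\eta\int\bra\alpha V_\eta^\dagger(\rho\otimes\sigma)V_\eta\ket\alpha\,
 \frac{d^2\alpha}{\pi}
 =\eta\Tr[\Pi(\rho\otimes\sigma)].
 \label{eq:heterodyne-swap}
\end{equation}
By~\eqref{eq:characterization}, this says that $S_{\cH}=\eta\Pi$.

For a single-mode channel $\cN$, inserting the resolution of the identity
between $K_\ell$ and $K_\ell^\dagger$ shows that
$\cN(I)=\int\cN(\proj\alpha)\,d^2\alpha/\pi$. All terms are positive, so sums
and integrals may be interchanged. We have
$\cL_\tau(\proj\alpha)=\proj{\sqrt\tau\,\alpha}$, and for $\cH$ we use
$\int|\langle\beta|\alpha\rangle|^2\,d^2\alpha/\pi=1$. In both cases
Eq.~\eqref{eq:resolution} applies:
\begin{equation}
 \cL_\tau(I)=\cH(I)
 =\int\proj{\sqrt\tau\,\beta}\,\frac{d^2\beta}{\pi}=\tau^{-1}I.
\end{equation}

Now let $\cN_J$ act as $\cH$ on the modes in $J$ and as $\cL_\tau$ on the other
modes. Then $\cN_J(I)=\tau^{-n}I$, and $T\Pi=\Pi$ gives
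$S_{\cN_J}=\eta^{|J|}\,T^{\otimes n}\Pi_J$. Lemma~\ref{lem:swap} bounds the
left side of~\eqref{eq:products} by $\eta^{-|J|}\tau^{-n}/M$, which is at most
$2^{|J|}\varepsilon$ because $\eta\geq1/2$.
\end{proof}

For $\eta=1/2$, the range of $\Pi$ can be identified with the Hilbert--Schmidt
Hankel forms on Fock space. The coherent-state expansion of $\Pi$
in~\eqref{eq:heterodyne-swap} was suggested by the theory of these
forms~\cite{JPR87}.

\section{Completion of the proof}\label{sec:completion}

\subsection{A hyperbolic-cosine bound}

Taking $J=\{1,\ldots,n\}$ in~\eqref{eq:products} gives only
$F\leq2^n\varepsilon$. To remove the factor $2^n$, we use a series that puts
little weight on large sets $J$. For $t>0$, define
\begin{equation}
 X\coloneqq\sum_{i=1}^n\Pi_i-(n-1)I,
 \qquad
 f(x)\coloneqq\sum_{k=0}^\infty\frac{t^{2k}x^k}{(2k)!}.
\end{equation}
The $\Pi_i$ are commuting projections. Hence $X$ equals one on the range of
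$\Pi^{\otimes n}$ and is at most zero on its orthogonal complement. Also,
$f(1)=\cosh t$, whereas $f(x)=\cos(t\sqrt{-x})\in[-1,1]$ for $x\leq0$.
By Lemma~\ref{lem:products}, $T^{\otimes n}$ is a self-adjoint contraction that
commutes with every $\Pi_i$ and fixes the range of $\Pi^{\otimes n}$ pointwise.
The self-adjoint operator $T^{\otimes n}f(X)$ therefore equals $\cosh t$ on
that range and has norm at most one on the complement. Consequently,
\begin{equation}
 (1+\cosh t)\,\Pi^{\otimes n}\leq I+T^{\otimes n}f(X).
 \label{eq:operator-bound}
\end{equation}

The operator $(\sum_i\Pi_i)^j$ is a sum of $n^j$ operators $\Pi_J$, each with
$|J|\leq j$. The binomial theorem and~\eqref{eq:products} thus give
\begin{equation}
 \abs{\bra vT^{\otimes n}X^k\ket v}
 \leq\varepsilon\sum_{j=0}^k\binom kj(2n)^j(n-1)^{k-j}
 \leq\varepsilon(3n)^k.
\end{equation}
The series for $f(X)$ converges in operator norm and has nonnegative
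coefficients, so
$\bra vT^{\otimes n}f(X)\ket v\leq\varepsilon f(3n)
=\varepsilon\cosh(t\sqrt{3n})$. Evaluating~\eqref{eq:operator-bound} in
$\ket v$, and using~\eqref{eq:F-projection} and $\langle v|v\rangle\leq1$, we
conclude that
\begin{equation}
 F\leq\frac{1+\varepsilon\cosh(t\sqrt{3n})}{1+\cosh t}
 \qquad\text{for every }t>0.
 \label{eq:cosh-bound}
\end{equation}

\subsection{Choice of the parameter}

Given $b>0$, take $t\coloneqq b\ln2/\sqrt{3n}$. Then
$\cosh(t\sqrt{3n})\leq2^b$, and
\begin{equation}
 \cosh t\geq1+\frac{t^2}2+\frac{t^4}{64}
 =\frac{3t^2}4+\Bigl(1-\frac{t^2}8\Bigr)^2
 \geq\frac{3t^2}4=\frac{b^2(\ln2)^2}{4n}.
\end{equation}
Hence~\eqref{eq:cosh-bound} implies
\begin{equation}
 F\leq\frac1{1+\cosh t}+2^b\varepsilon
 \leq\frac{4n}{4n+b^2(\ln2)^2}+2^{b+nq_\eta-\log_2M},
\end{equation}
which is~\eqref{eq:main-free}. The choice $b=\delta_n/2$
gives~\eqref{eq:main-gap}. Its right side decreases in $\delta_n$, so
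$\delta_n\geq n\Delta$ gives~\eqref{eq:main-rate}. By
Section~\ref{sec:reduction}, these bounds hold for every code and every
$0\leq\eta<1$. Theorem~\ref{thm:main} is proved.\hfill$\square$

\section{Conclusion and open questions}\label{sec:conclusion}

Wilde's fidelity bound for unassisted codes follows from one estimate for swap
observables, applied to attenuation and to heterodyne detection. Both channels
multiply the identity by $\eta/(1-\eta)$, and this factor determines the
threshold. The observables in the proof are bounded, so the energy of the
encoded state never enters.

\paragraph{The optimal exponent.}
We have not optimized the constants in~\eqref{eq:cosh-bound} or
Proposition~\ref{prop:exp}, and we give no matching lower bound on the
fidelity. It would be interesting to determine the exact strong-converse
exponent.

\paragraph{Energy constraints and noise.}
Our results concern the unconstrained capacity of pure loss. An
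energy-constrained version would need a replacement for the condition
$\cN(I)=cI$ that depends on the constraint. For thermal noise, one would also
need a replacement for the degrading channel that gives $T\Pi=\Pi$.

\appendix
\section{Proof of exponential decay}\label{app:exp}

We use the classical principle that a polynomial which is bounded on the unit
circle and very small on an arc must be small at the origin; compare~\cite{BE97}.

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Make the reductions of Section~\ref{sec:reduction}, and assume $F>0$. Put
$x\coloneqq\min\{\Delta\ln2,2\pi\}$, so that $\varepsilon\leq e^{-nx}$. With
$\ket v$ as in Lemma~\ref{lem:swap}, consider the polynomial
\begin{equation}
 g(z)\coloneqq\bra v\bigl(zT+(1-z)\Pi\bigr)^{\otimes n}\ket v
 =\sum_{J\subseteq\{1,\ldots,n\}}
 z^{n-|J|}(1-z)^{|J|}\bra vT^{\otimes n}\Pi_J\ket v.
\end{equation}
By~\eqref{eq:F-projection}, $g(0)\geq F$. For $|z|=1$, the operator
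$zT+(1-z)\Pi=T(\Pi+z(I-\Pi))$ is a contraction times a unitary, and so
$|g(z)|\leq1$. Moreover, Eq.~\eqref{eq:products} and
$|1-e^{i\theta}|\leq|\theta|$ give
\begin{equation}
 |g(e^{i\theta})|\leq\varepsilon(1+2|\theta|)^n\leq e^{n(2|\theta|-x)}.
\end{equation}
Use this bound for $|\theta|\leq x/2$, and use $|g|\leq1$ on the rest of the
circle. Jensen's formula, or equivalently the subharmonicity of $\ln|g|$,
yields
\begin{equation}
 \ln F\leq\ln|g(0)|
 \leq\frac1{2\pi}\int_{-\pi}^{\pi}\ln|g(e^{i\theta})|\,d\theta
 \leq\frac n{2\pi}\int_{-x/2}^{x/2}(2|\theta|-x)\,d\theta
 =-\frac{nx^2}{4\pi}.
\end{equation}
Exponentiating gives the stated bound.
\end{proof}

\end{document}
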